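# A Short Proof of the Metric Characterization of Extended Well-Posedness for Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** 49J40, 49K40, 47H05.

**Key words:** Quasivariational inequalities, extended well-posedness, approximate solutions, monotone bifunctions.

**Abstract.** Zhang, He and Gao characterized extended well-posedness of a parametric quasivariational inequality by solvability together with the vanishing diameter of the approximate solution sets. We derive this theorem from one two-sided estimate, using none of its five assumptions. We also show that their finite-dimensional equivalence between extended well-posedness and unique solvability is false as stated. We prove that equivalence under their monotonicity, sublinearity, continuity and compactness assumptions, after reversing the direction in the hemicontinuity condition and adding a local polyhedrality condition. Examples show that neither change can be omitted.

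## 1. Introduction

Tykhonov [12] called a minimization problem well-posed when all its minimizing sequences converge to a unique minimizer. Furi and Vignoli [3] described this property through the diameters of sublevel sets, and Zolezzi [14] extended it to problems with a parameter. Well-posedness was carried over to variational inequalities by Lucchetti and Patrone [8], to parametric families by Lignola and Morgan [6], to quasivariational inequalities by Lignola [5], and to inequalities defined by bifunctions by Fang and Hu [2]. For parametric quasivariational inequalities defined by bifunctions, Zhang, He and Gao [13] stated a metric characterization [13, Theorem 3.1] and a criterion in terms of unique solvability [13, Theorem 5.1].

We take the metric characterization as the main theorem of [13], and prove it in Section 3 for arbitrary data. The original proof constructs a Cauchy limit, proves it feasible by weak compactness, and proves it a solution through an interior approximation lemma and a Minty-type lemma. All these steps disappear when distances are measured from the solution that the statement already supplies. This idea is not new: the closest arguments are those of Sofonea and Xiao [11, Theorem 9(a)] and Dey, Vetrivel and Xu [1, Theorem 3.3], for other problems. Our simplification of their arguments is modest. One estimate gives both implications and uniqueness, with no argument by contradiction. Section 4 treats well-posedness in the generalized sense in the same way.

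The unique solvability criterion, which is the result highlighted in the abstract of [13], cannot be proved at its stated strength. Section 5 gives a counterexample with a monotone operator on a compact convex subset of $\mathbb R^3$. It also gives a short proof of a corrected criterion, with a modified hemicontinuity condition and an additional polyhedrality condition. No result of [13] is used in our proofs.

## 2. Preliminaries

Let $E$ and $P$ be real Banach spaces and let $K\subseteq E$ be nonempty, closed and convex. Let $S:K\to2^K$ and $h:P\times K\times E\to\mathbb R\cup\{+\infty\}$. For $p\in P$, we seek $u\in K$ such that

$$(\mathrm{QVI})_p\qquad u\in S(u)\quad\text{and}\quad h(p,u,u-v)\le0\quad\forall v\in S(u).$$

The solution set is denoted by $T(p)$. The following definitions are those of [13].

**Definition 2.1.** A sequence $\{u_n\}\subseteq K$ is *approximating* for $(\mathrm{QVI})_p$ if there are $p_n\to p$ and $\varepsilon_n\downarrow0$ such that

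$$d(u_n,S(u_n))\le\varepsilon_n,\qquad h(p_n,u_n,u_n-v)\le\varepsilon_n\quad\forall v\in S(u_n).$$

**Definition 2.2.** The family $(\mathrm{QVI})_p$ is

(i) *extended well-posed* if, for every $p$, the set $T(p)$ is a single point and all approximating sequences converge to it;

(ii) *extended well-posed in the generalized sense* if, for every $p$, the set $T(p)$ is nonempty and each approximating sequence has a subsequence converging to a point of $T(p)$.

**Definition 2.3.** A bifunction $g$ on $K\times E$ is *monotone* if $g(x,y-x)+g(y,x-y)\le0$ for all $x,y\in K$. It is *hemicontinuous* if $t\mapsto g(x+t(y-x),y-x)$ is continuous at $0^+$ for all $x,y\in K$.

For $\delta,\varepsilon>0$, the approximate solution set is

$$T_p(\delta,\varepsilon)=\bigcup_{\|q-p\|\le\delta}\{u\in K:\ d(u,S(u))\le\varepsilon,\ \ h(q,u,u-v)\le\varepsilon\ \ \forall v\in S(u)\}.$$

It contains $T(p)$ and increases with $\delta$ and $\varepsilon$. Diameters and suprema may equal $+\infty$.

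## 3. A Characterization of Extended Well-Posedness

The following theorem contains [13, Theorem 3.1].

**Theorem 3.1.** *Let $S$ and $h$ be arbitrary. Then $(\mathrm{QVI})_p$ is extended well-posed if and only if, for every $p\in P$, the set $T(p)$ is nonempty and*

$$\operatorname{diam}T_p(\delta,\varepsilon)\to0\quad\text{as}\quad(\delta,\varepsilon)\to(0,0).\tag{3.1}$$

*Proof.* Fix $p$. Either side of the equivalence supplies a point $a\in T(p)$. Put $R(t)=\sup\{\|u-a\|:u\in T_p(t,t)\}$. Since $a\in T_p(t,t)$,

$$R(t)\le\operatorname{diam}T_p(t,t)\le2R(t).$$

As the sets are nested, (3.1) says exactly that $R(1/n)\to0$.

An approximating sequence eventually lies in each $T_p(t,t)$, so it converges to $a$ if $R(1/n)\to0$. This includes the constant sequence at any solution, so $T(p)=\{a\}$.

Conversely, choose $u_n\in T_p(1/n,1/n)$ with $\|u_n-a\|\ge\min\{1,R(1/n)/2\}$. This sequence is approximating, so well-posedness gives $u_n\to a$, and hence $R(1/n)\to0$. $\square$

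The next example shows that $T(p)\ne\emptyset$ cannot be weakened to nonemptiness of all $T_p(\delta,\varepsilon)$, even under the assumptions of [13].

**Example 3.1.** Let $E=\mathbb R$, $K=[-1,1]$, $S(u)=K$, and

$$h(p,u,d)=\begin{cases}ud,&u<0,\\ \max\{d,0\},&u=0,\\ d,&u>0.\end{cases}\tag{3.2}$$

This is the directional derivative of the convex function equal to $u^2/2$ for $u\le0$ and to $u$ for $u\ge0$. It is therefore monotone and hemicontinuous, and it is sublinear and continuous in $d$.

The maximum of $h(p,u,u-v)$ over $v\in K$ is $u(u-1)$ for $u<0$ and $u+1$ for $u\ge0$. Thus $T(p)=\emptyset$, although $\emptyset\ne T_p(\delta,\varepsilon)\subseteq[-\varepsilon,0)$ for $0<\varepsilon<1$. This disproves [13, Theorem 3.2].

Moreover, $h(p,v,0-v)\le0$ for all $v\in K$, although $0$ is not a solution. So the Minty-type lemma [13, Lemma 2.6], used in the original proof of Theorem 3.1, also fails as stated.

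## 4. A Characterization of Extended Well-Posedness in the Generalized Sense

The same argument removes all five assumptions from [13, Theorem 4.3]; compare [1, Theorem 3.8]. We write $H$ for the Hausdorff distance.

**Theorem 4.1.** *Let $S$ and $h$ be arbitrary. Then $(\mathrm{QVI})_p$ is extended well-posed in the generalized sense if and only if, for every $p\in P$, the set $T(p)$ is nonempty and compact and*

$$H(T_p(\delta,\varepsilon),T(p))\to0\quad\text{as}\quad(\delta,\varepsilon)\to(0,0).\tag{4.1}$$

*Proof.* On either side $T(p)\neq\emptyset$, and the distance in (4.1) equals $\sup\{d(u,T(p)):u\in T_p(\delta,\varepsilon)\}$. Replace $\|u-a\|$ by $d(u,T(p))$ in the proof of Theorem 3.1. This shows that (4.1) holds exactly when $d(u_n,T(p))\to0$ for every approximating sequence. If $T(p)$ is compact, such a sequence has a subsequence converging in $T(p)$.

Conversely, assume well-posedness in the generalized sense. Every sequence in $T(p)$ is approximating, so $T(p)$ is compact. Every subsequence of an approximating sequence $\{u_n\}$ is approximating, and so has a further subsequence converging to a point of $T(p)$. Hence $d(u_n,T(p))\to0$. $\square$

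## 5. Conditions for Extended Well-Posedness

In this section $E=\mathbb R^m$ and $K$ is also compact. Consider the following assumptions:

(i) $S$ has nonempty convex values and closed graph, and is lower semicontinuous;

(ii) $h(p,\cdot,\cdot)$ is monotone for each $p$;

(iii) $h(p,x,\cdot)$ is positively homogeneous and subadditive, with $h(p,x,0)=0$, for each $p$ and $x$;

(iv) $h(\cdot,x,\cdot)$ is continuous for each $x$.

Theorem 5.1 of [13] asserts that, under (i)–(iv) and hemicontinuity of each $h(p,\cdot,\cdot)$, unique solvability for all $p$ implies extended well-posedness. Its proof applies the inequality of Definition 2.1 to points of $S(u_0)$, where $u_0$ is the solution, although that inequality is available only on $S(u_n)$. The following example shows that the assertion itself fails. It adapts the familiar discontinuity of $x^2/y$ along parabolas [10, Section 10].

**Example 5.1.** Let $K=\{(x,y,z):0\le x\le1,\ x^2\le y\le1,\ 0\le z\le1\}$ and $h(p,u,d)=\langle A(u),d\rangle$, where

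$$A(x,y,z)=\Big(\frac{4x^3}{y^2},-\frac{2x^4}{y^3},\frac14\Big)\quad(y>0),\qquad A(0,0,z)=\Big(0,0,\frac14\Big).$$

The first two components are homogeneous of degree one in $(x,y)$, so $A$ is continuous on every segment in $K$. In particular, $h$ is hemicontinuous.

For $y>0$, $A$ is the gradient of $x^4/y^2+z/4$. This function is convex, since the Hessian of $x^4/y^2$ has nonnegative diagonal and determinant $8x^6/y^6$. Thus $A$ is monotone on $K\cap\{y>0\}$. For arbitrary $a,b\in K$, apply this to $a+t(c-a)$ and $b+t(c-b)$ with $c=(0,1,0)$, and let $t\downarrow0$. It follows that $A$ is monotone on $K$. Hence (ii)–(iv) hold, and (i) holds for

$$S(x,y,z)=\big\{\big(\sqrt{y/2},\,y/2\big)\big\}\times[0,1].$$

The fixed points of $S$ are the points $u=(0,0,z)$. At such a point, $h(p,u,u-v)=(z-z')/4$ for $v=(0,0,z')\in S(u)$. So the origin is the unique solution for every $p$.

Now put $s=1/(n+1)$ and $u_n=(s,2s^2,1)$. Then $d(u_n,S(u_n))=s^2$, and every $v=(s,s^2,z')\in S(u_n)$ satisfies

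$$h(p,u_n,u_n-v)=-\frac1{4s^2}\,s^2+\frac{1-z'}4=-\frac{z'}4\le0.$$

Thus $\{u_n\}$ is approximating, but it converges to $(0,0,1)$, which is not a solution. This disproves Theorems 5.1 and 5.3 and the first assertion of Corollary 5.4 in [13].

To state a correct criterion, call $K$ *polyhedral at $v$* if some polytope $Q\subseteq K$ is a neighbourhood of $v$ relative to $K$. We write $\operatorname{ri}$ for relative interior.

**Theorem 5.1.** *Let $K\subseteq\mathbb R^m$ be nonempty, compact and convex. Assume* (i)–(iv) *and the following:*

(v) *for all $p\in P$ and $x,y\in K$,* $\ h(p,x,x-y)\le\limsup_{t\downarrow0}h(p,x+t(y-x),x-y)$;

(vi) *whenever $u\in S(u)$ and $S(u)\ne\{u\}$, the set $K$ is polyhedral at each point of $\operatorname{ri}S(u)$.*

*Then every cluster point of an approximating sequence for $(\mathrm{QVI})_p$ belongs to $T(p)$. Consequently, the family is extended well-posed if and only if it has a unique solution for every $p$.*

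The proof combines Minty's argument [9] with the device behind upper semicontinuity of convex functions on polytopes (see [4] and [10, Theorem 10.2]). Related stability results based on Minty's lemma appear in [7].

*Proof.* The second assertion follows from the first by compactness. For the first, pass to a subsequence and let $\{u_n\}$ be approximating with $u_n\to u$. Since $d(u_n,S(u_n))\to0$ and $S$ has closed graph, $u\in S(u)$. If $S(u)=\{u\}$, then $u\in T(p)$ by (iii).

Otherwise fix $v\in\operatorname{ri}S(u)$ and a polytope $Q$ given by (vi) at $v$. By lower semicontinuity, choose $v_n\in S(u_n)$ with $v_n\to v$. The functions $\varphi_n(w)=h(p_n,u_n,w-u_n)$ are finite on $K$ by (ii) and convex by (iii). Moreover, (ii)–(iv) give

$$\varphi_n(v_n)\ge-h(p_n,u_n,u_n-v_n)\ge-\varepsilon_n,$$

$$\varphi_n(w)\le-h(p_n,w,u_n-w)\to-h(p,w,u-w)\in\mathbb R\qquad(w\in K).$$

Applying the second line at the finitely many vertices of $Q$, we obtain a constant $C$ with $\varphi_n\le C$ on $Q$ for all $n$.

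Put $t_n=\|v_n-v\|^{1/2}+1/n$ and $w_n=v+(v_n-v)/t_n$. Then $t_n\to0$ and $w_n\to v$. For large $n$ we have $w_n\in Q$. Indeed, describe $Q$ by finitely many linear inequalities. Those active at $v$ hold at $w_n$ because $v_n\in Q$, and the others hold because $w_n\to v$. Since $v_n=(1-t_n)v+t_nw_n$, convexity gives, for large $n$,

$$-\varepsilon_n\le\varphi_n(v_n)\le-(1-t_n)\,h(p_n,v,u_n-v)+t_nC.$$

In the limit, $h(p,v,u-v)\le0$. This holds for every $v\in\operatorname{ri}S(u)$.

For such $v$ and $0<t\le1$, the point $u+t(v-u)$ also lies in $\operatorname{ri}S(u)$ [10, Theorem 6.1]. Homogeneity therefore gives $h(p,u+t(v-u),u-v)\le0$, and (v) gives $h(p,u,u-v)\le0$. Since $\operatorname{ri}S(u)$ is dense in $S(u)$, (iv) extends this inequality to all $v\in S(u)$. $\square$

**Remark 1.** If $h$ is linear in its last variable, then (v) follows from hemicontinuity. Condition (vi) holds whenever $K$ is a polytope. It holds at $u$ if $S(u)$ meets $\operatorname{ri}K$, since then $\operatorname{ri}S(u)\subseteq\operatorname{ri}K$. It also holds whenever $\dim K\le2$, because a planar convex body coincides with a half-plane near an inner point of a boundary segment. Thus, among counterexamples with $h$ linear in its last variable, Example 5.1 has the least possible dimension.

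Example 5.1 satisfies (i)–(v), so (vi) cannot be omitted. The last example shows that (v) cannot be replaced by the hemicontinuity of Definition 2.3.

**Example 5.2.** Let $K=[-1,1]$, let $h$ be given by (3.2), and let $S(u)=[-1,\min\{2u+1,1\}]$. Then (i)–(iv) and (vi) hold, and $h$ is hemicontinuous.

The point $-1$ is a solution because $S(-1)=\{-1\}$. There is no other: test with $v=2u+1$ if $-1<u<0$, and with $v=-1$ if $u\ge0$. However, $u_n=-1/n$ belongs to $S(u_n)$ and satisfies $h(p,u_n,u_n-v)\le2/n$ for all $v\in K$. This approximating sequence converges to $0$, so the family is not extended well-posed.
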